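# A Stochastic Primal-Dual Method on Riemannian Manifolds with Optimal Objective and Constraint Violation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a geodesically convex expectation under smooth, geodesically convex inequality constraints on a manifold with bounded sectional curvature. For this problem, Khuzani and Li obtained an objective gap $O(T^{-\beta/2})$ and a constraint violation $O(T^{-(1-\beta)/12})$, for $\beta\in(0,1)$, assuming that the iterates stay bounded. We show that neither this trade-off nor this assumption is needed. When a Lagrange multiplier exists, a single-loop method attains an expected gap $O(\sqrt{\zeta/T})$ together with an expected violation $O(\zeta/T^2)$, where $\zeta$ is the usual curvature factor. Both exponents of $T$ are optimal, and the gradient noise needs only a finite variance. With restarts, the violation bound holds for every realization of the noise. To our knowledge, these violation rates are new even in Euclidean space, where the best earlier rates at the optimal gap are $T^{-1}$ in expectation and $T^{-3/4}$ for every realization. As applications, we obtain exactly feasible solutions under Slater's condition and reduce the number of constraint evaluations.

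## 1. Introduction

In many estimation problems the unknown lies on a curved space, such as the cone of positive definite matrices. The data arrive as random samples, while the side conditions on the unknown are known exactly. Such problems have the form

$$
\min_{x\in\mathcal M} f(x)=\mathbb E[F(x;\xi)]\qquad\text{subject to}\qquad h_k(x)\le 0,\quad k=1,\dots,m, \tag{1.1}
$$

where $\mathcal M$ is a Riemannian manifold and $f,h_1,\dots,h_m$ are geodesically convex. One oracle call returns a stochastic gradient of $f$ and the values and gradients of the constraints. A method is judged by its objective gap and its constraint violation after $T$ calls.

Khuzani and Li [9] analyzed a regularized primal-dual method for (1.1) with $C^2$ data. Their main theorem bounds the gap of the best iterate when the sectional curvature lies in $[\kappa,0]$. It requires the iterates to remain in a bounded set, and it involves the third moment of the noise. Its corollary, stated for exact gradients, gives the gap $O(T^{-\beta/2})$ and the squared averaged violation $O(T^{-(1-\beta)/6})$. Balancing the gap and the violation yields $T^{-1/14}$.

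In this paper we show that the objective and each constraint can converge at the rate they would have if they were optimized alone. In particular, noise in the objective need not slow the approach to feasibility.

### 1.1. Contributions

Let $R$ bound the distance from the initial point to a solution, and let $\zeta=1+3R\sqrt{|\kappa|}$.

First, we give a single-loop method whose iterates provably stay in a fixed ball (Theorem 3.1). In the setting of [9], its last iterate has expected gap $O(\sqrt{\zeta/T})$. Its expected violation is $O(\zeta/T^2)$ when a Lagrange multiplier exists, and $O(T^{-3/2})$ in any case. The method needs no information about the multiplier or the smoothness of the constraints. Theorem 3.3 gives a high-probability version.

Next, we add a restart rule under which the violation is $O(\zeta/T^2)$ for every realization of the noise (Theorem 3.4). When a multiplier exists, the expected number of oracle calls is at most $4T/3$ for all large $T$. In general it is $O(T\log\log T)$.

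The following table compares the rates for smooth constraints when a multiplier exists.

| Method | Setting | Gap | Violation |
|---|---|---|---|
| Khuzani and Li [9] | Hadamard, iterates assumed bounded | $T^{-\beta/2}$ | $T^{-(1-\beta)/12}$, averaged |
| Saddle-point methods [8] applied to the Lagrangian | Riemannian, bounded primal and dual domains | $T^{-1/2}$ | $T^{-1/2}$, expected |
| Lu and Xiao [13] | Euclidean, bounded stochastic gradients | $T^{-1/2}$ | $T^{-1}$ expected, $T^{-3/4}$ sure |
| This paper | Hadamard, or a ball in positive curvature | $T^{-1/2}$ | $T^{-2}$ expected, and sure with restarts |

Known lower bounds show that both exponents in the last row are optimal (Section 3.5). The price is a costlier iteration than in [9], since we solve a projection problem in a tangent space.

### 1.2. Previous Works

The closest results fall into three groups.

- *Unconstrained geodesically convex optimization.* Zhang and Sra [21] proved the rate $\sqrt{\zeta/T}$ for the stochastic subgradient method. Criscitiello [6] and Wu et al. [20] proved matching lower bounds for deterministic methods on hyperbolic space. Our damped tangent momentum and our potential function are adapted from Kim and Yang [10], who build on the differential equation of Alimisis et al. [2]. The analysis in [10] assumes bounded iterates. Martínez-Rubio and Pokutta [15] enforce boundedness by a proximal scheme.

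- *Deterministic Euclidean methods with functional constraints.* Zhang and Lan [22] obtained accelerated rates by imposing the linearized constraints on the auxiliary sequence of Nesterov's method. We take this step from them. Deng, Lan and Lin [7] obtain rates that adapt to unknown smoothness by bounding the sum of the squared projection steps, and we use the same device.

- *Stochastic Euclidean methods.* Our noise analysis and the two-parameter condition (3.2) follow Lan [11]. The methods of [3, 19] reach a common accuracy $\varepsilon$ for the gap and the violation with $O(\varepsilon^{-2})$ samples. Accelerated linearization is combined with gradient-free oracles in [1]. Lu and Xiao [13] study violation bounds that hold for every realization, and theirs are the best violation rates that we know of for (1.1).

Our search over step sizes is modeled on the bisection of Carmon and Hinder [4]. The tightening of constraints in Section 4.1 is a standard device; see [14].

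Section 2 collects the background. Section 3 presents the algorithms and the theorems, and Section 4 gives applications. The theorems are proved in Section 5, using three lemmas whose proofs are in the appendices. Section 6 discusses limitations.

## 2. Preliminaries

### 2.1. Riemannian manifold

Let $\mathcal M$ be complete and connected, with distance $d$ and injectivity radius $i(\mathcal M)$. We write $B(x,r)$ for a closed ball, and $P_{x\to y}$ for parallel transport along the minimizing geodesic. Fix $x_0\in\mathcal M$ and $R>0$. Suppose that the sectional curvature $K$ satisfies

$$
\kappa\le K\le\bar\kappa,\qquad \kappa\le0\le\bar\kappa,\qquad 6R<\min\{i(\mathcal M),\ \pi/\sqrt{\bar\kappa}\}. \tag{2.1}
$$

On a Hadamard manifold, that is, a simply connected manifold with $K\le0$, the last condition holds for every $R$. Define

$$
\mathcal U=B(x_0,2R),\qquad \zeta=1+3R\sqrt{|\kappa|}.
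$$

The convexity radius estimate and the Hessian comparison theorem [5, §IX.6], [18, §6.4] give the following facts.

- **(G1)** Any two points of $\mathcal U$ are joined by a unique minimizing geodesic, and it lies in $\mathcal U$. Moreover, $\log_x(\exp_xv)=v$ whenever $\|v\|\le6R$.
- **(G2)** For $p\in B(x_0,R)$, the function $\frac12d^2(\cdot,p)$ is smooth on $\mathcal U$. Its gradient at $x$ is $-\log_xp$, and the eigenvalues of its Hessian lie in $[0,\zeta]$.

These are the only consequences of (2.1) that we use.

### 2.2. Concentration

**Lemma 2.1** ([12, Lemma 2]). *Let $N_0,\dots,N_{T-1}$ be martingale differences with $\mathbb E[N_t\mid\mathfrak F_t]=0$ and $\mathbb E[\exp(N_t^2/b_t^2)\mid\mathfrak F_t]\le e$, where the numbers $b_t>0$ are deterministic. Then for every $r>0$,*

$$
\mathbb P\Big[\Big(\sum_tN_t\Big)^2>3r\sum_tb_t^2\Big]\le2e^{-r}.
$$

## 3. Problem Statement and Algorithm

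### 3.1. Primal-Dual Algorithm

**Problem 1.** Given $x_0$ and $R$ such that (1.1) has a solution $x_*\in B(x_0,R)$, find a point at which $f-f(x_*)$ and $h_1,\dots,h_m$ are all small.

We introduce two more functions,

$$
h_0=f-f(x_*),\qquad h_{m+1}=\tfrac12\big(d^2(\cdot,x_0)-R^2\big).
$$

The second is treated as an additional constraint, and it keeps the iterates bounded. For a horizon $T\ge1$ and an accuracy parameter $\varepsilon>0$, set

$$
\begin{gathered}
\theta_t=\frac{2}{72\zeta+[\,t-\lfloor T/2\rfloor\,]_+},\qquad
\rho_t=\frac{\theta_t}{1+(2\zeta-1)\theta_t},\\
\omega_t=\prod_{s=t}^{T-1}(1-\theta_s),\qquad
p_t=\theta_t\omega_{t+1},\qquad
\eta_t=\frac{\zeta R^2p_t}{\varepsilon}.
\end{gathered}\tag{3.1}
$$

Here $[a]_+=\max\{a,0\}$ and $\omega_T=1$.

**Algorithm 1.** Initialize $v_0=0\in T_{x_0}\mathcal M$ and $Q_0=1$. For $t=0,\dots,T-1$:

1. Set $y_t=\exp_{x_t}(\rho_tv_t)$ and $w_t=(1-2\zeta\rho_t)P_{x_t\to y_t}v_t$.
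2. Query $y_t$ to obtain $g_t=\operatorname{grad}F(y_t;\xi_t)$ and the affine functions $\ell_{k,t}(z)=h_k(y_t)+\langle\operatorname{grad}h_k(y_t),z\rangle$ for $1\le k\le m+1$.
3. Let $z_t$ be the orthogonal projection of $w_t-\eta_tg_t$ onto
$$\mathcal K_t=\{z\in T_{y_t}\mathcal M:\ \|z\|\le3R,\ \ \ell_{k,t}(z)\le0\text{ for }1\le k\le m+1\},$$
and set $\delta_t=z_t-w_t$.
4. Set $x_{t+1}=\exp_{y_t}(\theta_t\delta_t)$ and $v_{t+1}=P_{y_t\to x_{t+1}}(z_t-2\zeta\theta_t\delta_t)$.
5. Set $Q_{t+1}=Q_t+\|\delta_t\|^2/(\zeta R^2)$.

Return $x_T$.

The optimality conditions of Step 3 read

$$
(1+\lambda_{0,t})z_t=w_t-\eta_t\Big(g_t+\sum_{k=1}^{m+1}\lambda_{k,t}\operatorname{grad}h_k(y_t)\Big),\qquad\lambda_{k,t}\ge0.
$$

Thus the primal step follows a stochastic gradient of the Lagrangian, as in [9]. However, the dual variables solve the dual of the linearized problem exactly, and they are not regularized.

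### 3.2. Assumptions

**Assumption 1.** Condition (2.1) holds.

**Assumption 2.** For $k=0,\dots,m$ there are constants $L_k,M_k\ge0$ such that, for all $x,y\in\mathcal U$,

$$
0\le h_k(x)-h_k(y)-\langle\operatorname{grad}h_k(y),\log_yx\rangle\le\tfrac12L_kd^2(x,y)+M_kd(x,y). \tag{3.2}
$$

For a nonsmooth function, $\operatorname{grad}$ denotes a measurable choice of subgradient. The left inequality implies convexity along the minimizing geodesics of $\mathcal U$. A convex $C^2$ function satisfies (3.2) with $M_k=0$. A convex function with subgradients bounded by $M$ satisfies it with $L_k=0$ and $M_k=2M$. By (G2), $h_{m+1}$ satisfies it with $L_{m+1}=\zeta$ and $M_{m+1}=0$.

**Assumption 3.** The samples $\xi_t$ are independent copies of $\xi$. For every $y\in\mathcal U$, the error $\operatorname{grad}f(y)-\operatorname{grad}F(y;\xi)$ has mean zero and second moment at most $\sigma^2$.

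**Notation.** We write $e_t=\operatorname{grad}f(y_t)-g_t$, and $\mathfrak F_t$ for the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{t-1}$. The rate associated with $h_k$ is

$$
\mathcal E_k=\frac{8L_k\zeta R^2}{T^2}+2M_kR\sqrt{\frac\zeta T}+[h_k(x_0)]_+\,e^{-T/(72\zeta)},\qquad k=0,\dots,m. \tag{3.3}
$$

We also set $V=\sup_{\mathcal U}|h_0|$ and

$$
\Delta=\sup\{f(x_*)-f(x):\ x\in\mathcal U,\ h_k(x)\le\mathcal E_k\text{ for }1\le k\le m\}.
$$

Thus $\Delta$ is the most that the objective can gain from violating the constraints by the amounts $\mathcal E_k$. We always have $0\le\Delta\le V<\infty$.

A *Lagrange multiplier* is a vector $\lambda_*\ge0$ with $f+\sum_{k=1}^m\lambda_{*,k}h_k\ge f(x_*)$ on $\mathcal U$. When one exists,

$$
\Delta\le\sum_{k=1}^m\lambda_{*,k}\mathcal E_k. \tag{3.4}
$$

### 3.3. Convergence on Hyperbolic and Elliptic Manifolds

The following theorem covers every Hadamard manifold with curvature bounded below. It also covers balls satisfying (2.1) in manifolds of nonnegative curvature, where $\zeta=1$.

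**Theorem 3.1** (Non-asymptotic convergence). *Suppose that Assumptions 1–3 hold and that $\varepsilon>0$ satisfies*

$$
\varepsilon\ge\max\big\{8\mathcal E_0,\ 9\sigma R\sqrt{\zeta/T}\big\}. \tag{3.5}
$$

*Then Algorithm 1 is well defined, its iterates lie in $\mathcal U$, and*

$$
\mathbb E\,[f(x_T)-f(x_*)]_+\le3\varepsilon,\qquad h_k(x_T)\le Q_T\,\mathcal E_k\quad(1\le k\le m).
$$

*The factor $Q_T$ always satisfies $\mathbb E\,Q_T\le12+4V/\varepsilon$. If $\Delta\le\varepsilon/8$, then $\mathbb E\,Q_T\le24$.*

Condition (3.5) does not involve the constraints. The numerical constants depend on neither $m$ nor the dimension. In the setting of [9], the theorem takes the following form.

**Corollary 3.2.** *Let $\mathcal M$ be a Hadamard manifold with $K\ge\kappa$. Let $f,h_1,\dots,h_m$ be geodesically convex and $C^2$, and let Assumption 3 hold. Choose $M_f,L,G>0$ such that $\|\operatorname{grad}f\|\le M_f$ and $\operatorname{Hess}h_k\preceq LI$ on $\mathcal U$, and $h_k(x_0)\le G$, for $1\le k\le m$. Set $\varepsilon=(64M_f+9\sigma)R\sqrt{\zeta/T}$. Then*

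$$
\mathbb E\,[f(x_T)-f(x_*)]_+\le3(64M_f+9\sigma)R\sqrt{\zeta/T}
$$

*for every $T$, and $\mathbb E\max_{1\le k\le m}[h_k(x_T)]_+=O(T^{-3/2})$. If a Lagrange multiplier exists, then for all sufficiently large $T$,*

$$
\mathbb E\max_{1\le k\le m}[h_k(x_T)]_+\le\frac{192\,L\zeta R^2}{T^2}+24\,Ge^{-T/(72\zeta)}.
$$

The multiplier determines only how large $T$ must be. It does not appear in either bound.

**Remark.** Algorithm 1 does not use $L_k$ or $M_k$ for $k\ge1$, so these constants may be optimized afterwards. Suppose that the middle expression in (3.2) is at most $Hd^{1+\nu}$, with $\nu\in[0,1]$. Apply the inequality $d^{1+\nu}\le a^{\nu-1}d^2+a^\nu d$ with $a=\sqrt\zeta R\,T^{-3/2}$. The first two terms of (3.3) then sum to $18H(\sqrt\zeta R)^{1+\nu}T^{-(1+3\nu)/2}$, so each constraint has the rate of its own Hölder class.

Under sub-Gaussian noise, the confidence level is added to $\zeta$ in the gap and does not enter the violation.

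**Theorem 3.3** (High-probability convergence). *Suppose that Assumptions 1–3 hold, that $T\ge\zeta$, and that $\mathbb E[\exp(\|e_t\|^2/\sigma^2)\mid\mathfrak F_t]\le2$ for all $t$, with $\sigma>0$. Let $q\in(0,1)$ and*

$$
\varepsilon\ge\max\Big\{8\mathcal E_0,\ 16\sigma R\sqrt{\big(\zeta+\log(3/q)\big)/T}\Big\}.
$$

*Then there is an event of probability at least $1-q$ on which $f(x_T)-f(x_*)\le3\varepsilon$. If $\Delta\le\varepsilon/8$, then $h_k(x_T)\le24\mathcal E_k$ for all $1\le k\le m$ on the same event.*

### 3.4. Violation Bounds for Every Realization

The factor $Q_t$ is observable, so we can stop Algorithm 1 when it becomes large.

A *run at level* $j\in\{0,1,2,\dots\}$ is Algorithm 1, started at $x_0$ with fresh samples and with the parameter $\varepsilon_j=2^j\varepsilon$. The run is *interrupted* at the first time $\tau\le T$ with $Q_\tau\ge64$. If there is no such time, the run is *complete* and $\tau=T$. Its output is the pair $x^{(j)}=x_\tau$, $\omega^{(j)}=\omega_\tau$.

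**Algorithm 2.**

1. Run level $0$. If it is complete, return $\hat x=x^{(0)}$.
2. Run the levels $1,2,4,8,\dots$ until one is complete. Call that level $b$, and call the level run just before it $a$.
3. While $b>a+1$, run level $j=\lfloor(a+b)/2\rfloor$. Set $b=j$ if it is complete, and $a=j$ otherwise.
4. Return
$$\hat x=\exp_{x^{(b)}}\Big(\frac{\omega^{(a)}}{1+\omega^{(a)}}\log_{x^{(b)}}x^{(a)}\Big).$$

Up to a noise term, an interrupted run ends at a point whose objective value is below $f(x_*)$. Step 4 uses this surplus to cancel the error of the neighboring complete run.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, Algorithm 2 terminates almost surely. Every output satisfies*

$$
h_k(\hat x)\le164\,\mathcal E_k\qquad(1\le k\le m),
$$

*and $\mathbb E\,[f(\hat x)-f(x_*)]_+\le4\varepsilon$. The expected number of oracle calls is at most $4T/3$ if $\Delta\le\varepsilon/8$. In all cases it is at most*

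$$
T\big(5+2\log_2\log_2(2+8\Delta/\varepsilon)\big).
$$

The proofs of the three theorems use only that $x_*$ is a feasible point of $B(x_0,R)$. They therefore hold with any such reference point.

### 3.5. Optimality of the Rates

Lower bounds for unconstrained minimization transfer to Problem 1 in two ways. A hard function $\phi$ can serve as the objective. It can also serve as a constraint, with $f=0$ and $h_1=\phi-\min\phi$, provided that the lower bound holds when $\min\phi$ is known. In the latter case $\lambda_*=0$ is a multiplier and $\Delta=0$.

In Euclidean space, every method has worst-case expected error $\Omega(\sigma R/\sqrt T)$ under Assumption 3 [16]. In high dimension, every deterministic method has error $\Omega(LR^2/T^2)$ on some convex function with an $L$-Lipschitz gradient [16], [17, §2.1.2]. The hard functions can be taken to be rotations of a single quadratic, so their minimum value is known. Hence neither exponent of $T$ in the last row of the table can be improved.

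On hyperbolic space of sufficiently high dimension, [6, Theorem 1.1] gives absolute constants $c,C>0$ with the following property. For $T\ge C\zeta$, every deterministic method has error at least $cMR\sqrt{\zeta/T}$ on some $M$-Lipschitz convex function with a minimizer in $B(x_0,R)$, even if the minimum value is disclosed. Hence the second term of (3.3) is optimal in the curvature as well, for the objective and for each constraint.

## 4. Applications

### 4.1. Exactly Feasible Solutions

Because the violation is so small, it can be removed by tightening the constraints.

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.1 and $T\ge420\zeta$. Suppose that some $\bar x\in B(x_0,R)$ satisfies $h_k(\bar x)\le-\gamma<0$ for $1\le k\le m$, and that*

$$
\mu:=\frac{328}{\gamma}\max_{1\le k\le m}\mathcal E_k\le1.
$$

*Apply Algorithm 2 to the constraints $h_k+328\mathcal E_k\le0$, $1\le k\le m$. Then every output is feasible for (1.1), and*

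$$
\mathbb E f(\hat x)-f(x_*)\le4\varepsilon+\mu V.
$$

*If $\mu V\le\varepsilon/8$, the expected number of oracle calls is at most $4T/3$.*

For smooth constraints $\mu=O(T^{-2})$, so the Slater margin does not affect the leading term of the gap. The method needs the numbers $\mathcal E_k$, but neither $\bar x$ nor $\gamma$.

### 4.2. Few Constraint Evaluations

Suppose that $M_k=0$, $L_k\le L$ and $h_k(x_0)\le G$ for $0\le k\le m$, and that a multiplier exists. Given an accuracy $\bar\varepsilon>0$, choose

$$
T=O\big(R\sqrt{\zeta L/\bar\varepsilon}+\zeta\log(2+G/\bar\varepsilon)\big)
$$

so that $164\mathcal E_k\le\bar\varepsilon$ for $0\le k\le m$. Set $\varepsilon=\bar\varepsilon/4$. In each iteration, average $n=\max\{1,\lceil81\sigma^2\zeta R^2/(T\varepsilon^2)\rceil\}$ stochastic gradients. This replaces $\sigma^2$ by $\sigma^2/n$, so (3.5) holds. By (3.4), we also have $8\Delta/\varepsilon\le\|\lambda_*\|_1$.

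Theorem 3.4 now gives expected gap at most $\bar\varepsilon$, and violation at most $\bar\varepsilon$ for every realization. The expected number of runs is bounded independently of $\bar\varepsilon$. The method therefore uses $O(\bar\varepsilon^{-2})$ samples in expectation, but only $O(\bar\varepsilon^{-1/2})$ constraint evaluations, projections and exponential maps. The rates in [9] give $O(\bar\varepsilon^{-14})$ iterations for the same accuracy.

### 4.3. Anchor Constraints

In [9], some variables are pinned to known values by requiring a squared distance to be nonpositive. Such constraints usually have no multiplier, but the fast rate still applies to them.

Suppose that $f$ is $M_f$-Lipschitz on $\mathcal M$. Suppose also that each $x\in\mathcal U$ lies within distance $c\max_{1\le k\le m}[h_k(x)]_+^{\vartheta}$ of the feasible set. Then $\Delta\le cM_f\max_{1\le k\le m}\mathcal E_k^\vartheta$, which is $O(T^{-2\vartheta})$ for smooth constraints. If $\vartheta>1/4$, the parameter of Corollary 3.2 satisfies $\Delta\le\varepsilon/8$ for large $T$, and the violation is $O(T^{-2})$. A squared distance has $\vartheta=1/2$.

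## 5. Proofs

Throughout this section we write

$$
D^2=\zeta R^2,\qquad u_t=\log_{y_t}x_*,\qquad\ell_{0,t}(z)=h_0(y_t)+\langle\operatorname{grad}f(y_t),z\rangle.
$$

### 5.1. The Basic Inequalities

The first lemma shows that the iterates are bounded and describes the effect of one iteration on each function.

**Lemma 5.1.** *For every realization of the samples, all the points $x_t,y_t$ lie in $\mathcal U$. Moreover, $u_t\in\mathcal K_t$, $\|u_t\|\le5R/2$, $\|w_t\|\le3R$ and $\|\delta_t\|\le6R$. For $0\le k\le m+1$,*

$$
h_k(x_{t+1})\le(1-\theta_t)h_k(x_t)+\theta_t\ell_{k,t}(z_t)+\tfrac12L_k\theta_t^2\|\delta_t\|^2+M_k\theta_t\|\delta_t\|. \tag{5.1}
$$

The second lemma shows that the potential

$$
\Phi(x,v)=\|v-\log_xx_*\|^2+(2\zeta-1)d^2(x,x_*)
$$

satisfies the inequality of a Euclidean projected gradient step, with no error term from the curvature.

**Lemma 5.2.** *For every $t$,*

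$$
\Phi(x_{t+1},v_{t+1})\le\Phi(x_t,v_t)-\|\delta_t\|^2-2\eta_t\langle g_t,z_t-u_t\rangle.
$$

The third lemma concerns the weights in (3.1).

**Lemma 5.3.** *We have $\omega_{t+1}\theta_t^2\le16/T^2$, $p_t\le4/T$, $\sum_tp_t^2\le4/T$ and $\omega_0\le e^{-T/(72\zeta)}$.*

These lemmas are proved in Appendices A–C. For $0\le\tau\le T$, define

$$
X_\tau=\sum_{t<\tau}p_t\langle e_t,w_t-u_t\rangle,\qquad
Y_\tau=D\Big(\sum_{t<\tau}p_t^2\|e_t\|^2\Big)^{1/2},\qquad
Z_\tau=\tfrac12X_\tau^2+2Y_\tau^2.
$$

**Proposition 5.4.** *Let $\varepsilon>0$ satisfy $\varepsilon\ge8\mathcal E_0$. For every realization and every $0\le\tau\le T$,*

$$
\omega_\tau h_k(x_\tau)\le Q_\tau\mathcal E_k\qquad(1\le k\le m), \tag{5.2}
$$

$$
-Q_\tau\Delta\ \le\ \omega_\tau h_0(x_\tau)\ \le\ \Big(2-\frac{Q_\tau}4\Big)\varepsilon+\frac{Z_\tau}\varepsilon. \tag{5.3}
$$

*In particular,*

$$
\Delta\le\varepsilon/8\quad\Longrightarrow\quad Q_\tau\le16+8Z_\tau/\varepsilon^2. \tag{5.4}
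$$

*If $\tau$ is a stopping time of $(\mathfrak F_t)$, then*

$$
\mathbb E Z_\tau\le80\sigma^2D^2/T. \tag{5.5}
$$

*Proof.* Let $S=\sum_{t<\tau}\|\delta_t\|^2=(Q_\tau-1)D^2$. Multiply (5.1) by $\omega_{t+1}$, use $\omega_{t+1}(1-\theta_t)=\omega_t$, and sum over $t<\tau$. By Lemma 5.3 and the Cauchy–Schwarz inequality, for $0\le k\le m$,

$$
\begin{aligned}
\omega_\tau h_k(x_\tau)&\le\omega_0h_k(x_0)+\frac{8L_kS}{T^2}+2M_k\sqrt{\frac ST}+\sum_{t<\tau}p_t\ell_{k,t}(z_t)\\
&\le Q_\tau\mathcal E_k+\sum_{t<\tau}p_t\ell_{k,t}(z_t).
\end{aligned}\tag{5.6}
$$

The second line uses $Q_\tau\ge1$, $S\le Q_\tau D^2$ and $\sqrt S\le Q_\tau D$. For $k\ge1$ we have $\ell_{k,t}(z_t)\le0$, which proves (5.2).

For the lower bound in (5.3), let $x'$ be the point at fraction $s=\omega_\tau/Q_\tau\in(0,1]$ of the geodesic from $x_*$ to $x_\tau$. Convexity and (5.2) give $h_k(x')\le sh_k(x_\tau)\le\mathcal E_k$ for $1\le k\le m$. Hence $-\Delta\le h_0(x')\le sh_0(x_\tau)$, as claimed.

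For the upper bound, convexity gives $\ell_{0,t}(u_t)\le h_0(x_*)=0$. Therefore

$$
\ell_{0,t}(z_t)\le\langle g_t,z_t-u_t\rangle+\langle e_t,z_t-u_t\rangle.
$$

We have $\Phi\ge0$ and $\Phi(x_0,0)=2\zeta d^2(x_0,x_*)\le2D^2$. Summing Lemma 5.2 with $\eta_t=D^2p_t/\varepsilon$ gives

$$
\sum_{t<\tau}p_t\langle g_t,z_t-u_t\rangle\le\frac{\varepsilon}{2D^2}(2D^2-S)=\frac\varepsilon2(3-Q_\tau).
$$

Since $z_t-u_t=(w_t-u_t)+\delta_t$, the Cauchy–Schwarz and Young inequalities give

$$
\sum_{t<\tau}p_t\langle e_t,z_t-u_t\rangle\le X_\tau+Y_\tau\sqrt{Q_\tau}\le\frac\varepsilon2+\frac{X_\tau^2}{2\varepsilon}+\frac{\varepsilon Q_\tau}8+\frac{2Y_\tau^2}\varepsilon.
$$

Insert these two bounds and $\mathcal E_0\le\varepsilon/8$ into (5.6) with $k=0$. This proves the upper bound in (5.3). Comparing the two ends of (5.3) gives (5.4).

Finally, let $\tau$ be a stopping time. The event $\{t<\tau\}$ and the quantities $y_t,w_t,u_t$ are $\mathfrak F_t$-measurable, and $\|w_t-u_t\|\le6R$. Orthogonality of martingale differences and Lemma 5.3 give

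$$
\mathbb EX_\tau^2\le\frac{144\sigma^2R^2}T,\qquad\mathbb EY_\tau^2\le\frac{4\sigma^2D^2}T.
$$

Since $R\le D$, this proves (5.5). ∎

### 5.2. Proof of Theorem 3.1

Lemma 5.1 shows that the algorithm is well defined and stays in $\mathcal U$. Apply Proposition 5.4 with $\tau=T$, so that $\omega_\tau=1$. By (3.5) and (5.5), $\mathbb EZ_T\le\varepsilon^2$.

Inequality (5.3) gives $[h_0(x_T)]_+\le2\varepsilon+Z_T/\varepsilon$, whose expectation is at most $3\varepsilon$. The constraint bound is (5.2).

Since $h_0(x_T)\ge-V$, inequality (5.3) also gives

$$
Q_T\le8+4V/\varepsilon+4Z_T/\varepsilon^2.
$$

Hence $\mathbb EQ_T\le12+4V/\varepsilon$. If $\Delta\le\varepsilon/8$, then (5.4) gives $\mathbb EQ_T\le24$. ∎

#### 5.2.1. Proof of Corollary 3.2

Take $L_0=0$ and $M_0=2M_f$. We have $h_0(x_0)\le M_fR$ and $V\le3M_fR$. The inequality $\sqrt a\,e^{-a}\le0.43$ gives $e^{-T/(72\zeta)}\le4\sqrt{\zeta/T}$. Therefore $\mathcal E_0\le8M_fR\sqrt{\zeta/T}$, and (3.5) holds.

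For $k\ge1$, take $L_k=L$ and $M_k=0$, so that

$$
\mathcal E_k\le8L\zeta R^2/T^2+Ge^{-T/(72\zeta)}.
$$

Since $V/\varepsilon=O(\sqrt T)$, Theorem 3.1 gives the first two claims. If a multiplier exists, then $\Delta=O(T^{-2})$ by (3.4). Thus $\Delta\le\varepsilon/8$ for all large $T$, and the last claim follows. ∎

### 5.3. Proof of Theorem 3.3

Let $r=\log(3/q)$. Apply Lemma 2.1 to the terms of $X_T$ with $b_t=6R\sigma p_t$. With probability at least $1-2e^{-r}$,

$$
X_T^2\le432\sigma^2R^2r/T.
$$

Successive conditioning gives $\mathbb E\exp(\sum_t\|e_t\|^2/\sigma^2)\le2^T$. By Markov's inequality, $\sum_t\|e_t\|^2\le\sigma^2(T+r)$ with probability at least $1-e^{-r}$. On this event, $p_t\le4/T$ and $T\ge\zeta$ give

$$
Y_T^2\le16\sigma^2R^2(\zeta+r)/T.
$$

With probability at least $1-q$ both bounds hold, and then

$$
Z_T\le248\sigma^2R^2(\zeta+r)/T\le\varepsilon^2.
$$

The claims now follow from (5.2)–(5.4) with $\tau=T$. ∎

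### 5.4. Proof of Theorem 3.4

No level is run twice. We may therefore generate independent runs at all levels in advance, and let Algorithm 2 inspect some of them.

Let $Z^{(j)}$ be the value of $Z_\tau$ at level $j$. Since $Q_t$ is $\mathfrak F_t$-measurable, $\tau$ is a stopping time. Hence $\mathbb EZ^{(j)}\le\varepsilon^2$ by (3.5) and (5.5).

By Lemma 5.1, each increment of $Q_t$ is at most $36$. Thus $Q_\tau<64$ in a complete run, and $64\le Q_\tau<100$ in an interrupted run. Proposition 5.4, applied with $\varepsilon_j$, gives the following bounds for $1\le k\le m$. For a complete run,

$$
h_k(x^{(j)})\le64\mathcal E_k,\qquad h_0(x^{(j)})\le2\varepsilon_j+Z^{(j)}/\varepsilon_j. \tag{5.7}
$$

For an interrupted run,

$$
\omega^{(j)}h_k(x^{(j)})\le100\mathcal E_k,\qquad\omega^{(j)}h_0(x^{(j)})\le-14\varepsilon_j+Z^{(j)}/\varepsilon_j. \tag{5.8}
$$

*Number of runs.* Suppose that $\Delta\le\varepsilon_j/8$. By (5.4), an interruption at level $j$ forces $Z^{(j)}\ge6\varepsilon_j^2$. Markov's inequality gives

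$$
\mathbb P[\text{level }j\text{ is interrupted}]\le4^{-j}/6. \tag{5.9}
$$

Let $I$ be the least $i\ge0$ for which level $2^i$ is complete. Let $i_*$ be the least $i\ge0$ with $2^{2^i}\varepsilon\ge8\Delta$. By (5.9),

$$
\mathbb EI=\sum_{i\ge0}\mathbb P[I>i]\le i_*+\frac16\sum_{j\ge1}4^{-j}=i_*+\frac1{18}.
$$

In particular, the algorithm terminates almost surely.

If level $0$ is interrupted, Step 2 makes $I+1$ runs and Step 3 makes at most $I$. The expected number of runs is therefore at most

$$
1+\mathbb P[\text{level }0\text{ is interrupted}]+2\,\mathbb EI.
$$

If $\Delta\le\varepsilon/8$, then $i_*=0$ and this is at most $1+\frac16+\frac19<\frac43$. In general $i_*\le1+\log_2\log_2(2+8\Delta/\varepsilon)$. Each run makes at most $T$ oracle calls, so both bounds on the expected number of calls follow.

*Accuracy.* If level $0$ is complete, then (5.7) applies to $\hat x$ with $j=0$. Otherwise, Steps 2 and 3 end with level $a$ interrupted and level $b=a+1$ complete. No monotonicity in the level is needed for this. By convexity,

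$$
(1+\omega^{(a)})h_k(\hat x)\le h_k(x^{(b)})+\omega^{(a)}h_k(x^{(a)}),\qquad0\le k\le m.
$$

For $k\ge1$, the right-hand side is at most $164\mathcal E_k$ by (5.7) and (5.8). For $k=0$, it is at most $Z^{(a)}/\varepsilon_a+Z^{(b)}/\varepsilon_b$, because $2\varepsilon_b-14\varepsilon_a<0$. In both cases, $h_k(\hat x)\le164\mathcal E_k$ for $k\ge1$, and

$$
[h_0(\hat x)]_+\le2\varepsilon+\sum_{j\ge0}\frac{Z^{(j)}}{2^j\varepsilon}.
$$

The expectation of the right-hand side is at most $4\varepsilon$. ∎

#### 5.4.1. Proof of Corollary 4.1

Let $x_\mu$ be the point at fraction $\mu$ of the geodesic from $x_*$ to $\bar x$. By convexity, $x_\mu\in B(x_0,R)$ and $h_k(x_\mu)\le-\mu\gamma\le-328\mathcal E_k$ for $1\le k\le m$. Moreover,

$$
f(x_*)\le f(x_\mu)\le f(x_*)+\mu V.
$$

Apply Theorem 3.4 to the tightened problem with the reference point $x_\mu$, and mark its quantities with primes. We have $\mathcal E_0'\le\mathcal E_0$, so (3.5) still holds. Since $e^{420/72}>328$, we also have $\mathcal E_k'\le2\mathcal E_k$ for $k\ge1$. Therefore

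$$
h_k(\hat x)+328\mathcal E_k\le164\mathcal E_k'\le328\mathcal E_k,
$$

so $\hat x$ is feasible. Also $\mathbb Ef(\hat x)\le f(x_\mu)+4\varepsilon$, which gives the bound on the gap.

Every point in the definition of $\Delta'$ is feasible for (1.1). Hence $\Delta'\le f(x_\mu)-f(x_*)\le\mu V$, which gives the last claim. ∎

## 6. Discussion and Final Remarks

The trade-off between the objective gap and the constraint violation in [9] is not inherent in problem (1.1). With exact information about smooth constraints, the optimal rates $T^{-1/2}$ and $T^{-2}$ can be attained together. The noise reaches the constraint bounds only through $Q_T$, and the two sides of (5.3) keep this quantity of constant order.

The results have several limitations. The method uses $R$, the curvature bound, and bounds on the noise and on the regularity of the objective. Each iteration requires parallel transport and a projection onto the intersection of a polyhedron with a ball. In positive curvature we treat only balls satisfying (2.1). Some restriction of the domain is natural there, because a geodesically convex function on a whole compact manifold is constant.

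Lastly, the lower bounds in Section 3.5 settle the exponents of $T$ and the curvature dependence of the Lipschitz term. We make no optimality claim for the power of $\zeta$ in the other terms, or for the doubly logarithmic factor in Theorem 3.4.

## Appendix A. Proof of Lemma 5.1

From (3.1),

$$
\rho_t\le\theta_t\le\frac1{36\zeta},\qquad\theta_t(1-2\zeta\rho_t)=(1-\theta_t)\rho_t. \tag{A.1}
$$

We prove by induction that $\|v_t\|\le3R$ and $h_{m+1}(x_t)\le R^2/2$, and we obtain the other claims along the way. Both statements hold at $t=0$. Suppose that they hold at time $t$.

Then $d(x_t,x_0)\le\sqrt2R$ and $d(y_t,x_t)\le R/12$. Hence $d(y_t,x_0)\le3R/2$ and $\|u_t\|\le5R/2$. By (3.2),

$$
\ell_{k,t}(u_t)\le h_k(x_*)\le0\qquad(1\le k\le m+1).
$$

Thus $u_t\in\mathcal K_t$, and the projection $z_t$ exists.

Since $\|w_t\|\le3R$ and $\|z_t\|\le3R$, we have $\|\delta_t\|\le6R$. Hence $d(x_{t+1},y_t)\le R/6$ and $x_{t+1}\in\mathcal U$. The vector $z_t-2\zeta\theta_t\delta_t$ is a convex combination of $z_t$ and $w_t$, so $\|v_{t+1}\|\le3R$.

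By (G1), $\log_{y_t}x_t=-\rho_tP_{x_t\to y_t}v_t$. With (A.1), this gives $(1-\theta_t)\log_{y_t}x_t=-\theta_tw_t$. Consequently,

$$
\log_{y_t}x_{t+1}=\theta_t\delta_t=(1-\theta_t)\log_{y_t}x_t+\theta_tz_t.
$$

The function $\ell_{k,t}$ is affine, and the left inequality in (3.2) gives $\ell_{k,t}(\log_{y_t}x_t)\le h_k(x_t)$. Therefore

$$
\ell_{k,t}(\log_{y_t}x_{t+1})\le(1-\theta_t)h_k(x_t)+\theta_t\ell_{k,t}(z_t).
$$

The right inequality in (3.2), with $x=x_{t+1}$ and $y=y_t$, now gives (5.1).

For $k=m+1$, inequality (5.1) and $\zeta\theta_t\le1/36$ yield

$$
h_{m+1}(x_{t+1})\le(1-\theta_t)\frac{R^2}2+18\zeta\theta_t^2R^2\le\frac{R^2}2.
$$

This completes the induction. ∎

## Appendix B. Proof of Lemma 5.2

Let $\psi=\frac12d^2(\cdot,x_*)$ and $A=2\zeta I-\operatorname{Hess}\psi$. By (G2), we have $\zeta I\preceq A\preceq2\zeta I$ on $\mathcal U$, and

$$
\Phi(x,v)=\|v\|^2+2\langle v,\operatorname{grad}\psi(x)\rangle+4\zeta\psi(x).
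$$

Let $c$ be a geodesic in $\mathcal U$, and let $U$ be a vector field along $c$ with covariant derivative $U'=-2\zeta\dot c$. When we differentiate $\Phi(c,U)$, the two terms containing $\langle\dot c,\operatorname{grad}\psi\rangle$ cancel. What remains is

$$
\frac{d}{ds}\Phi(c,U)=-4\zeta\langle U,\dot c\rangle+2\langle U,(\operatorname{Hess}\psi)\dot c\rangle=-2\langle U,A\dot c\rangle. \tag{B.1}
$$

We now follow the potential through one iteration. The geodesics below lie in $\mathcal U$ by Lemma 5.1 and (G1).

*Extrapolation.* Take $c(s)=\exp_{x_t}(sv_t)$ and $U(s)=(1-2\zeta s)\dot c(s)$ for $0\le s\le\rho_t$. This path joins $(x_t,v_t)$ to $(y_t,w_t)$. By (B.1) and $A\succeq\zeta I$,

$$
\Phi(y_t,w_t)-\Phi(x_t,v_t)\le-2\zeta\rho_t(1-2\zeta\rho_t)\|v_t\|^2\le-2\zeta\theta_t\|w_t\|^2. \tag{B.2}
$$

The last step uses $\rho_t\ge\theta_t(1-2\zeta\rho_t)$, which follows from (A.1).

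*Projection.* Since $u_t\in\mathcal K_t$, we have $\langle w_t-\eta_tg_t-z_t,\,u_t-z_t\rangle\le0$. Therefore

$$
\begin{aligned}
\Phi(y_t,z_t)-\Phi(y_t,w_t)&=\|z_t-u_t\|^2-\|w_t-u_t\|^2\\
&\le-\|\delta_t\|^2-2\eta_t\langle g_t,z_t-u_t\rangle.
\end{aligned}\tag{B.3}
$$

*Correction.* Take $c(s)=\exp_{y_t}(s\delta_t)$ for $0\le s\le\theta_t$. Let $W$ be the parallel transport of $w_t$ along $c$, and put $U=W+(1-2\zeta s)\dot c$. This path joins $(y_t,z_t)$ to $(x_{t+1},v_{t+1})$. Since $1-2\zeta s\ge1/2$ and $0\preceq A\preceq2\zeta I$, identity (B.1) gives

$$
\frac d{ds}\Phi(c,U)\le-2\langle W,A\dot c\rangle-\langle\dot c,A\dot c\rangle\le\langle W,AW\rangle\le2\zeta\|w_t\|^2.
$$

The middle inequality is $\langle W+\dot c,A(W+\dot c)\rangle\ge0$. Integrating, we obtain

$$
\Phi(x_{t+1},v_{t+1})-\Phi(y_t,z_t)\le2\zeta\theta_t\|w_t\|^2. \tag{B.4}
$$

Adding (B.2), (B.3) and (B.4) proves the lemma. ∎

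## Appendix C. Proof of Lemma 5.3

Let $n=\lfloor T/2\rfloor$ and $a_t=2/\theta_t$. For $t\ge n$ we have $a_{t+1}=a_t+1$, and $a_{T-1}-1\ge T/2$. For $n\le t\le T-1$, the product defining $\omega_{t+1}$ telescopes:

$$
\omega_{t+1}=\prod_{s=t+1}^{T-1}\frac{a_s-2}{a_s}=\frac{(a_t-1)a_t}{(a_{T-1}-1)a_{T-1}}\le\frac{4a_t^2}{T^2}.
$$

Thus $\omega_{t+1}\theta_t^2\le16/T^2$ for these $t$. The same bound holds for $t<n$, because then $\theta_t=\theta_n$ and $\omega_{t+1}\le\omega_{n+1}$.

It follows that $p_t\le\sqrt{\omega_{t+1}}\,\theta_t\le4/T$. Since $p_t=\omega_{t+1}-\omega_t$, we have $\sum_tp_t\le1$, and so $\sum_tp_t^2\le4/T$. Finally,

$$
\omega_0\le\Big(1-\frac1{36\zeta}\Big)^{n+1}\le e^{-T/(72\zeta)}.\qquad∎
$$
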